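# The Number of Variables Needed to Enforce Precedence in the Multi-Vehicle Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dial-a-ride problem, the precedence constraints ask that the arc variables support one unit of flow from each pick-up to its drop-off. For $n$ users, they can be imposed with $O(n^2)$ variables and exponentially many inequalities, or with $O(n^3)$ variables and $O(n^3)$ inequalities. This paper determines what lies in between. With $n$ identical vehicles and at most $m$ inequalities, where $m\ge n^4$, the least number of variables in a linear relaxation implying these constraints is $\Theta(n^2+n^3/\log m)$ in the worst case. The lower bound allows arbitrary variables and coefficients, and it holds for vehicles of capacity two. On the same instances, guaranteeing only $\gamma\le1$ units of flow requires $\Omega(\gamma^3n^3/\log^2m)$ variables. It follows that Cordeau's three-index model, without symmetry breaking and with any polynomial number of valid inequalities added, has a fractional solution supporting only $O(n^{-1/3}\log^{2/3}n)$ units of flow for some user.

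**Subject classifications:** Transportation: vehicle routing. Programming: linear relaxations, lower bounds.

## 1 Introduction

The Dial-a-Ride Problem (DARP) asks for least-cost vehicle routes that carry each of $n$ users from a pick-up point to a drop-off point, subject to limits on loads and times. Both stops of a user must lie on the same route, in the right order. In terms of arc variables, this is expressed by the *precedence constraints* of Ruland and Rodin (1997), an exponential family of cuts.

Cordeau (2003) strengthens a mixed-integer model of the DARP in two ways. He lifts its compact constraints on time and load variables, and he separates several families of cuts. The precedence constraints are the one family whose separation he abandons, because it gave worse results than the solver alone. Only those on three nodes are kept, in a pool. This raises the question of whether the whole family could be built into the model through better liftings, a better pool, or a moderate number of new variables. One flow per user does so, but it uses on the order of $n^3$ variables.

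We show that, for large fleets, little can be saved over this construction. The following statements concern instances with $n$ identical vehicles.

- If $m\ge n^4$ inequalities are allowed, then $\Theta(n^2+n^3/\log m)$ variables are sufficient, and in the worst case necessary, to imply all precedence constraints (Proposition 4).
- If the right-hand side of these constraints is lowered from 1 to $\gamma>0$, then $\Omega(\gamma^3n^3/\log^2m)$ variables are still necessary in the worst case (Proposition 6).
- Every polynomial-size relaxation with $O(n^2)$ variables has a worst-case integrality gap of $\Omega(n^{1/3}/\log^{2/3}n)$, for costs on which a single precedence constraint closes the gap. The same holds for every polynomial-size strengthening of Cordeau's model that treats no assignment of routes to vehicles as infeasible (Proposition 7). Here the costs are asymmetric, satisfy the triangle inequality, and are chosen after the relaxation.

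The lower bounds make no assumption on the meaning of the variables, and they apply to models with exponentially many constraints. They do not follow from the dimension of the problem, since the constraints to be implied involve only $O(n^2)$ arc flows. They are asymptotic, and they say nothing about a fixed number of vehicles.

Section 2 discusses earlier work and Section 3 sets up the model. Exact and approximate enforcement are treated in Sections 4 and 5. Section 6 concludes, and the longest proof is completed in the appendix.

## 2 Literature Review

Precedence cuts were studied by Balas et al. (1995) for the asymmetric traveling salesman problem and by Ruland and Rodin (1997) for pickup and delivery. Cordeau (2003) pairs the two stops of a user by means of a vehicle index and uses the liftings of Desrochers and Laporte (1991). Ropke et al. (2007) removed the vehicle index by including all precedence constraints in the model. Furtado et al. (2017) gave a two-index model of polynomial size for pickup and delivery with time windows.

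Stronger relaxations have been obtained with more variables. Examples are the multi-commodity flow models discussed by Gouveia and Ruthmair (2015) and by Letchford and Salazar-González (2016), the fragment model of Rist and Forbes (2021), and the event-based models of Gaul et al. (2022) and Golak and Schulz (2026). This literature compares particular formulations. We know of no earlier lower bound on the number of variables in an arbitrary relaxation that implies the precedence constraints.

General lower bounds usually count inequalities. Kaibel and Weltge (2015) proved that integer programs for the traveling salesman problem need exponentially many inequalities when no auxiliary variable is allowed. Eliminating $d'$ variables from $m$ inequalities leaves at most $(m+1)^{d'+1}$ irredundant ones, so bounds of this kind also say something about auxiliary variables. For a family of $2^{O(n)}$ cuts, however, this count can force only $O(n/\log m)$ of them. Bounds on extension complexity (Yannakakis, 1991; Fiorini et al., 2015) allow any number of variables, and cannot exceed $O(n^3)$ here because of the flow model. Padrol (2016) relates the dimension of an extension to its number of facets, for generic polytopes.

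Our proofs use several known tools. We start from the factorization of Yannakakis (1991). Proposition 5 is a form of Chang's inequality, with the entropy proof of Impagliazzo et al. (2014); Chan et al. (2016) used this type of estimate against linear programs. Hiding one coordinate among many that contribute nothing is an idea from information complexity (Bar-Yossef et al., 2004), applied to linear programs by Braverman and Moitra (2013). Bounding a rank by a trace is also standard (see Alon, 2009). What we add is a way to bound the *dimension of the span* of the nonnegative factors, far above the rank of the matrix being factored.

## 3 Formulation

### 3.1 Precedence constraints

We follow the notation of Cordeau (2003). User $i\in\{1,\dots,n\}$ has pick-up node $i$ and drop-off node $n+i$. Routes go from node $0$ to node $2n+1$ in the complete directed graph $(N,A)$, where $N=\{0,\dots,2n+1\}$. The vehicles form a set $K$ and are identical. A route is feasible if it serves each of its users in the right order and can be scheduled within the capacity, time window, ride time and duration limits.

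Let $x_{ij}=\sum_{k\in K}x^k_{ij}$ be the number of vehicles using arc $(i,j)$, and let $X\subset\mathbb R^A$ be the set of vectors $x$ of feasible solutions. We write $\delta^+(U)$ for the set of arcs leaving $U\subseteq N$, and $x(A')$ for the total flow on an arc set $A'$.

Call $U$ a *precedence set* if $0\notin U$, $2n+1\in U$, and some user $i$ has $i\in U$ and $n+i\notin U$. The vehicle carrying this user must leave $U$, so every $x\in X$ satisfies

$$x(\delta^+(U))\ge1. \tag{1}$$

Under the degree equations, (1) is the inequality $\sum_{i,j\in S}x_{ij}\le|S|-2$ in Section 4.4 of Cordeau (2003), for either $S=U$ or $S=N\setminus U$.

### 3.2 Relaxations

A *$(d,m)$-relaxation* of an instance consists of a polyhedron $Z\subseteq\mathbb R^d$ and an affine map $\pi:\mathbb R^d\to\mathbb R^A$ with $X\subseteq\pi(Z)$. The polyhedron is described by at most $m$ inequalities, including bounds, and any number of equations. Its coefficients are arbitrary real numbers and may depend on the instance. The relaxation *implies* an inequality if that inequality holds on $\pi(Z)$.

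### 3.3 Instances

A *core of order $h$* consists of three disjoint sets $I,V,W$ of $h$ users each, with two properties. First, $|K|\ge3h$ and the remaining users can be served by $|K|-3h$ vehicles. Second, the following routes are feasible for all $u\in I\cup V\cup W$, $i\in I$, $v\in V$ and $w\in W$:

- type (a): $(0,\ u,\ n+u,\ 2n+1)$;
- type (b): $(0,\ v,\ n+v,\ w,\ n+w,\ 2n+1)$;
- type (c): $(0,\ i,\ v,\ n+v,\ w,\ n+w,\ n+i,\ 2n+1)$.

Fix routes for the users outside the core. Any partition of $I\cup V\cup W$ into routes of these types then gives a feasible solution, which we call a *core solution*.

**Example.** Take $n$ vehicles of capacity two and $n$ users with unit loads. Let all travel and service times be at most one minute. Give all pick-ups the same 15-minute window, set the maximum ride time to 30 minutes, and let the other time limits be non-binding. This instance has a core of order $\lfloor n/3\rfloor$.

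**Remark 1.** A smaller fleet also suffices. With unit loads, capacity at least two and no binding time limits, one vehicle can serve all users outside the core, so one can take $h=\lfloor\min\{n,|K|-1\}/3\rfloor$.

## 4 Exact Enforcement

### 4.1 A block formulation

We begin with the upper bound. The flow of each user is kept only in aggregate form between blocks of nodes. Within a pair of blocks, it is replaced by cut conditions of the type given by Gale (1957).

**Proposition 1.** Let $1\le t\le|N|$ be an integer and $q=\lceil|N|/t\rceil$. Every instance has a $(d,m)$-relaxation that implies all constraints (1), with $d\le|N|^2+2nq|N|$ and $m\le nq^24^t$.

**Proof.** Partition $N$ into blocks $N_1,\dots,N_q$ of at most $t$ nodes. For each ordered pair $(a,b)$, including $a=b$, let $N_{ab}=N_a\cup N_b$ and let $A_{ab}$ be the set of arcs from $N_a$ to $N_b$. In addition to $x$, use a free variable $g^i_{abu}$ for each user $i$, pair $(a,b)$ and node $u\in N_{ab}$. Impose

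$$\sum_{u\in Y}g^i_{abu}\le x(\delta^+(Y)\cap A_{ab})\qquad\forall i,\ (a,b),\ Y\subseteq N_{ab}, \tag{2}$$

$$\sum_{(a,b):\,u\in N_{ab}}g^i_{abu}=\begin{cases}1&\text{if }u=i,\\-1&\text{if }u=n+i,\\0&\text{otherwise}\end{cases}\qquad\forall i,\ u\in N. \tag{3}$$

The numbers of variables and inequalities are as stated.

Given a feasible solution, take the arcs of $A_{ab}$ on the path from $i$ to $n+i$, and let $g^i_{abu}$ be their net outflow at $u$. These values satisfy (2) and (3), so the system is a relaxation.

Now let $i\in U$ and $n+i\notin U$, and add inequalities (2) for $Y=U\cap N_{ab}$ over all pairs $(a,b)$. The left-hand sides add up to 1 by (3), and the right-hand sides add up to $x(\delta^+(U))$. □

**Example.** The choice $t=1$ is essentially the flow model, and $t=|N|$ is the cut model. For $t=\lceil\frac12\log_2n\rceil$, one obtains $O(n^3/\log n)$ variables and $O(n^4)$ inequalities.

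### 4.2 Slack functions

Consider an instance with a core of order $h$. For $i\in I$, $r\in\{0,1\}^V$ and $s\in\{0,1\}^W$, the *test set* $U(i,r,s)$ consists of the following nodes:

- $i$ and $2n+1$;
- $n+i'$ for every $i'\in I\setminus\{i\}$;
- both nodes of each $v\in V$ with $r_v=1$, and both nodes of each $w\in W$ with $s_w=1$.

This is a precedence set. Let us count how often each route of a core solution leaves it.

If $i$ is served by a route of type (a), that route leaves once. If $i$ is served with $v$ and $w$ by a route of type (c), the number of exits is

$$(1-r_v)+r_v(1-s_w)+s_w=1+(1-r_v)s_w.$$

Any other route of type (b) or (c) leaves $r_v(1-s_w)$ times, and the remaining routes never leave. Call $(v,w)\in V\times W$ a *pair of $x$* if $v$ and $w$ share a route. Every core solution therefore satisfies

$$x(\delta^+(U(i,r,s)))=1+\sum_{\text{pairs }(v,w)\text{ of }x}\begin{cases}(1-r_v)s_w&\text{if their route carries }i,\\ r_v(1-s_w)&\text{otherwise.}\end{cases} \tag{4}$$

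For $0<\gamma\le1$, we say that a relaxation has *level $\gamma$* if it implies $x(\delta^+(U))\ge\gamma$ for every test set $U$. A relaxation that implies all precedence constraints has level 1.

**Proposition 2.** Suppose that a $(d,m)$-relaxation has level $\gamma$. Then there are nonnegative functions $f_0,\dots,f_m$ on the core solutions, and numbers $\lambda_j(i,r,s)\ge0$, such that

$$x(\delta^+(U(i,r,s)))-\gamma=\sum_{j=0}^m\lambda_j(i,r,s)f_j(x) \tag{5}$$

for all test sets and core solutions. The linear span $\mathcal F$ of these functions satisfies $h^2\le\dim\mathcal F\le d+1$.

**Proof.** For each core solution $x$, choose $z(x)\in Z$ with $\pi(z(x))=x$. Let $f_0=1$, and let $f_j(x)$ be the slack of the $j$th inequality at $z(x)$. Each $f_j$ is an affine function of $z(x)$, so $\dim\mathcal F\le d+1$.

By Farkas' lemma, an affine function that is nonnegative on $Z$ agrees on $Z$ with a nonnegative combination of the slacks and the constant 1. This gives (5).

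By (5), the space $\mathcal F$ contains every function (4). It thus contains the coefficients of (4), viewed as a multilinear polynomial in $(r,s)$. The coefficient of $r_vs_w$ is minus the indicator that $(v,w)$ is a pair of $x$. These $h^2$ indicators are linearly independent, as the solutions with a single pair show. □

### 4.3 The lower bound

**Proposition 3.** If an instance has a core of order $h$, then every $(d,m)$-relaxation of level 1 satisfies

$$d+1\ \ge\ \frac{h^3}{1+\log_2(m+1)}.$$

**Proof.** Identify a triple $(i',v,w)\in I\times V\times W$ with the core solution that serves these three users by a route of type (c) and all other core users alone. The $h^2$ triples with a given $w$ form *layer $w$*. A function *meets* a layer if it is nonzero somewhere on it. Let $t=1+\lfloor\log_2(m+1)\rfloor$, so that $m+1<2^t$. Call $f_j$ *narrow* if it meets at most $t$ layers, and *wide* otherwise.

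We first show that the narrow functions, restricted to any one layer, span all functions on that layer. Fix $i\in I$ and $u\in V$. Let $r_u=0$ and $r_v=1$ for $v\ne u$, and put

$$S_j=\{s\in\{0,1\}^W:\lambda_j(i,r,s)>0\}.$$

At a triple in layer $w$, the left-hand side of (5), as a function of $s$, is $0$, $s_w$ or $1-s_w$. If $f_j$ is positive at that triple, this function is positive throughout $S_j$. Hence $s_w$ is constant on $S_j$ whenever $f_j$ meets layer $w$. In particular, $|S_j|\le2^{h-t-1}$ when $f_j$ is wide. The sets $S_j$ of the wide functions together contain fewer than $2^{h-1}$ vectors.

For any $w$, there is thus a vector $s$ with $s_w=1$ for which (5) uses only narrow functions. By (4), its left-hand side on layer $w$ is the indicator of the triple $(i,u,w)$. Since $i$ and $u$ were arbitrary, the claim follows.

For each $w$, choose a set $\mathcal B_w$ of $h^2$ narrow functions whose restrictions to layer $w$ are linearly independent. Order the layers uniformly at random. Keep $f\in\mathcal B_w$ for layer $w$ if $w$ is the first layer that $f$ meets. This happens with probability at least $1/t$, and no function is kept for two layers. Some order therefore keeps at least $h^3/t$ functions.

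The kept functions are linearly independent. Indeed, take a nontrivial combination of them, and let $w$ be the first layer for which a kept function has a nonzero coefficient. Functions kept for later layers vanish on layer $w$, and those kept for $w$ are independent there. The combination is therefore nonzero. Hence $d+1\ge\dim\mathcal F\ge h^3/t$. □

**Proposition 4.** Let $d^*(n,m)$ be the least $d$ such that every instance with $n$ users and $n$ identical vehicles has a $(d,m)$-relaxation implying all precedence constraints. As $n\to\infty$, uniformly for $m\ge n^4$,

$$d^*(n,m)=\Theta\!\left(n^2+\frac{n^3}{\log m}\right).$$

**Proof.** For the lower bound, apply Propositions 2 and 3 to the example of Section 3.3.

For the upper bound, let $n\ge64$ and apply Proposition 1 with $t=\min\{|N|,\lfloor\frac18\log_2m\rfloor-2\}\ge1$. Then $nq^2\le16n^3\le16m^{3/4}$ and $4^t\le m^{1/4}/16$, so there are at most $m$ inequalities. The number of variables is $O(n^2+n^3/t)$. □

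## 5 Approximate Enforcement

Proposition 3 leaves open the possibility that a much smaller model violates the precedence constraints only slightly. Its proof relies on zero slacks, which disappear as soon as $\gamma<1$. We now exclude this possibility.

### 5.1 A lower bound for every level

The count of fixed coordinates in Proposition 3 is replaced by the following standard estimate.

**Proposition 5.** Let $\xi=(\xi_e)$ be a finite vector of independent uniform bits. Let $a_0,\dots,a_m$ be nonnegative functions with $\sum_ja_j(\xi)\le2$ for every $\xi$. Put $p_j=\mathbb E\,a_j(\xi)$, and define $\theta_j(e)\in[-1,1]$ by $p_j\theta_j(e)=\mathbb E[a_j(\xi)(2\xi_e-1)]$, with $\theta_j(e)=0$ if $p_j=0$. Then

$$\sum_jp_j\sum_e\theta_j(e)^2\le4\ln(m+2).$$

**Proof.** Given $\xi$, let a random index $J$ equal $j$ with probability $a_j(\xi)/2$, and let it take one extra value with the remaining probability. Write $\mathrm I(\cdot\,;\cdot)$ for mutual information, in nats. Since the bits are independent,

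$$\sum_e\mathrm I(J;\xi_e)\le\mathrm I(J;\xi)\le\ln(m+2).$$

The event $J=j$ has probability $p_j/2$, and given this event $\xi_e$ has mean $(1+\theta_j(e))/2$. Pinsker's inequality yields $\mathrm I(J;\xi_e)\ge\sum_j(p_j/2)\,\theta_j(e)^2/2$. Summing over $e$ completes the proof. □

**Proposition 6.** If an instance has a core of order $h$ and $0<\gamma\le1$, then every $(d,m)$-relaxation of level $\gamma$ satisfies

$$d+1\ \ge\ 10^{-7}\,\frac{\gamma^3h^3}{\ln^2(m+2)}.$$

**Proof.** We group about half of the core users into random triples and consider only test sets to which the routes of these triples add nothing in (4). For triples $(i,v,w)$ of the other users, we construct functions in $\mathcal F$ that respond when user $i$ joins the route of $v$ and $w$. The responses form a square matrix of rank at most $d+1$. Its diagonal entries are at least $\gamma/8$ on average. Its columns have squared norm $O(\log(m+2))$ on average, because one more triple cannot be told apart from the many random ones. These two estimates force the rank to be large. The appendix gives the construction and proves both estimates. □

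### 5.2 Consequences for two-index and three-index models

With $n$ vehicles, Cordeau's model has on the order of $n^3$ variables $x^k_{ij}$, so Propositions 3 and 6 do not constrain it directly. Because the vehicles are identical, however, these variables do not help.

**Proposition 7.** Consider instances with $n$ identical vehicles and a core of order $\lfloor n/3\rfloor$. Let a linear system with $m$ inequalities be of one of the following kinds:

1. a relaxation with $O(n^2)$ variables;
2. a system in the variables $x^k_{ij}$ and $O(n^2)$ others, in which every feasible solution, under every assignment of its routes to vehicles, extends to a feasible point.

If the system implies all precedence constraints, then $m=2^{\Omega(n)}$. For any $m$, the system has a feasible point and a precedence set $U$ with

$$x(\delta^+(U))\le C\,n^{-1/3}\ln^{2/3}(m+2), \tag{6}$$

where $C$ depends only on the constant in $O(n^2)$. Moreover, there are arc costs in $\{0,1\}$, asymmetric and satisfying the triangle inequality, for which the DARP optimum is 1 while the minimum over the system is at most the right-hand side of (6).

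**Proof.** In the second case, substitute $x^k_{ij}=x_{ij}/n$ for all $k$. Given a feasible solution, average its extensions over all permutations of the vehicles. The average is feasible and has this form. The substituted system is therefore a relaxation with $O(n^2)$ variables and $m$ inequalities, and each of its points gives a point of the original system. It suffices to treat the first case.

The bound $m=2^{\Omega(n)}$ follows from Proposition 3. Next, let $\gamma$ be the right-hand side of (6). If $\gamma\le1$ and $C$ is large enough, Proposition 6 shows that the relaxation does not have level $\gamma$. Then (6) holds for some test set $U$. If $\gamma>1$, take any test set and the solution that serves every core user alone.

Finally, give cost 1 to the arcs of $\delta^+(U)$ and cost 0 to all others. These costs satisfy the triangle inequality, since every path from $U$ to its complement uses an arc of $\delta^+(U)$. Every solution costs at least 1 by (1). By (4), serving every core user alone costs exactly 1. □

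**Example.** Cordeau's linearized model has $O(n|K|)$ time, load, ride time and assignment variables, even before aggregation. With $|K|=n$ it is of the second kind, and it remains so after any valid inequalities in these variables are added. Thus no choice of $2^{o(\sqrt n)}$ liftings and cuts guarantees a fixed positive fraction of the flow required by (1). The same conclusion holds for two-index models with a route label for each node, or with an ordering variable for each pair of nodes.

**Remark 2.** Inequality (6) holds even when the added inequalities are chosen with knowledge of the costs. The statement about optimal values needs the system to be fixed first, since otherwise it could contain the one cut that closes the gap. The costs in that statement are not the travel times.

## 6 Conclusion

For the DARP with $n$ identical vehicles, we have determined up to a constant factor the worst-case number of variables needed to imply the precedence constraints with $m\ge n^4$ inequalities. A polynomial-size model can save a factor of order $\log n$ over one flow per user, and no more. A model with $O(n^2)$ variables needs $2^{\Omega(n)}$ inequalities, as the cut formulation does. Asking for only a fixed fraction of the required flow saves at most one further factor of order $\log m$.

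We do not know whether that further factor can actually be saved, or what the correct dependence on $\gamma$ is. The case of a fixed number of vehicles also remains open, since our proofs need many routes in a single solution.

## Appendix

**Details of the proof of Proposition 6.**

Put

$$\varepsilon=1-\gamma,\qquad\ell=4\ln(m+2)>2,\qquad\nu=\lceil h/2\rceil,\qquad\rho=\frac{\gamma}{32\ell}.$$

We prove that

$$d+1\ge\frac{\gamma^3\nu^3}{49152\,\ell^2}. \tag{7}$$

This suffices because $8\cdot16\cdot49152<10^7$. If $\nu<256\ell/\gamma^2$, the right-hand side of (7) is at most $h^2$, and Proposition 2 applies. Assume from now on that $\nu\ge256\ell/\gamma^2$.

*Step 1. Random solutions.*

A *packing* is a set of pairwise disjoint triples in $I\times V\times W$. For a packing $M$ and $\beta\in\{0,1\}^M$, define a core solution $x(M,\beta)$ as follows. A triple $e=(i,v,w)\in M$ gives the route of type (c) for $i,v,w$ if $\beta_e=1$, and the route of type (b) for $v,w$ if $\beta_e=0$. All core users not on these routes are served alone. For $r\in\{0,1\}^V$, define the subcube

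$$\mathcal C(M,r)=\{s\in\{0,1\}^W:\ s_w=1\text{ for all }(i,v,w)\in M\text{ with }r_v=1\}.$$

Draw a packing $M_0$ of $h-\nu$ triples uniformly at random. Let $I_0,V_0,W_0$ be the sets of users it does not cover, each of size $\nu$. Draw $W^*\subseteq W_0$ by including each element independently with probability $\rho$.

For $\tau\in I_0\times V_0\times W_0$, write $M=M_0\cup\{\tau\}$, and note that $|M|\ge\nu$. If $\tau$ is uniform, then $M$ is a uniform packing of its size and $\tau$ is a uniform member of $M$. For $f\in\mathcal F$ and $b\in\{0,1\}$, let $f^b(\tau)$ be the average of $f(x(M,\beta))$ over all $\beta$ with $\beta_\tau=b$.

Let $i\in I_0$, $s\in\mathcal C(M_0,r)$ and $\tau=(i',v',w')$. The triples of $M_0$ contribute nothing to (4), so (5) gives

$$\sum_j\lambda_j(i,r,s)f_j^b(\tau)=\varepsilon+\begin{cases}(1-r_{v'})s_{w'}&\text{if }i=i'\text{ and }b=1,\\ r_{v'}(1-s_{w'})&\text{otherwise.}\end{cases} \tag{8}$$

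*Step 2. The matrix.*

Fix $i\in I_0$ and $r$, and let $s$ be uniform on $\mathcal C(M_0,r)$. For every coordinate $w$ not fixed in this subcube, and in particular for every $w\in W_0$, define

$$\Lambda_j=\mathbb E_s\,\lambda_j(i,r,s),\qquad\Lambda_j\theta_j(w)=\mathbb E_s[\lambda_j(i,r,s)(2s_w-1)],$$

with $\theta_j(w)=0$ if $\Lambda_j=0$. Write $\theta^+=\max\{\theta,0\}$. For $w\in W^*$, put

$$\varphi_j(w)=\begin{cases}\theta_j(w)^+&\text{if }\sum_{u\in W^*\setminus\{w\}}\theta_j(u)^2\le\frac14,\\0&\text{otherwise.}\end{cases}$$

If the vector $\varphi_j\in\mathbb R^{W^*}$ is nonzero, then one coordinate of $\theta_j$ in $W^*$ is positive and the squares of the others sum to at most $1/4$. Hence

$$\varphi_j\ne0\quad\Longrightarrow\quad\|\varphi_j\|_2^2\le\tfrac54\ \text{ and }\ \theta_j(u)\ge-\tfrac12\text{ for all }u\in W^*. \tag{9}$$

The quantities $\Lambda_j$, $\theta_j$ and $\varphi_j$ depend on $i$ and $r$, but not on $\tau$. Set

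$$p_j^b=\Lambda_jf_j^b(\tau),\qquad\Delta_{i,r,\tau}=\sum_j(p_j^1-p_j^0)\,\varphi_j\in\mathbb R^{W^*}.$$

Let $H$ be the square matrix with rows and columns indexed by $I_0\times V_0\times W^*$ and with entries

$$H[(i,v,w),\tau]=\mathbb E_r\big[(1-2r_v)\,\Delta_{i,r,\tau}(w)\big],$$

where $r$ is uniform on $\{0,1\}^V$. Row $(i,v,w)$ is the image of the function

$$\sum_j\mathbb E_r[(1-2r_v)\Lambda_j\varphi_j(w)]\,f_j\ \in\mathcal F$$

under the linear map $f\mapsto(f^1(\tau)-f^0(\tau))_\tau$. Thus $\operatorname{rank}H\le d+1$ for every $M_0$ and $W^*$.

*Step 3. The trace.*

Let $\tau=(i,v,w)$ be uniform on $I_0\times V_0\times W_0$, and condition on $w\in W^*$. This conditioning does not change the distribution of $(M_0,\tau)$. Using the quantities of Step 2 for this same $i$, define

$$\Phi^b=\sum_jp_j^b\varphi_j(w),\qquad\Psi^b=\sum_jp_j^b\theta_j(w)^+.$$

Then $\Delta_{i,r,\tau}(w)=\Phi^1-\Phi^0$ and $0\le\Phi^b\le\Psi^b$. Consequently,

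$$2\,\mathbb E\,H[\tau,\tau]\ \ge\ \mathbb E[\Phi^1\mid r_v=0]-\mathbb E[\Psi^1\mid r_v=1]-\mathbb E[\Psi^0\mid r_v=0]. \tag{10}$$

We bound the three terms in turn.

*Case 1: $r_v=0$ and $b=1$.* The right-hand side of (8) is $\varepsilon+s_w$. Hence

$$\Psi^1\ge\sum_jp_j^1\theta_j(w)=\mathbb E_s[(\varepsilon+s_w)(2s_w-1)]=\tfrac12.$$

By Markov's inequality, the probability over $W^*$ that $\varphi_j(w)\ne\theta_j(w)^+$ is at most $4\rho\sum_{u\in W_0}\theta_j(u)^2$. Apply Proposition 5 to $a_j(s)=\lambda_j(i,r,s)f_j^1(\tau)$ on the subcube. It shows that the expectation of $\Psi^1-\Phi^1$ is at most $4\rho\ell=\gamma/8$. The first term of (10) is therefore at least $1/2-\gamma/8$.

*Case 2: $r_v=1$ and $b=1$.* The right-hand side of (8) is the constant $\varepsilon$. Thus $\sum_jp_j^1=\varepsilon$ and $\sum_jp_j^1\theta_j(w)=0$. It follows that

$$\Psi^1=\tfrac12\sum_jp_j^1|\theta_j(w)|\le\varepsilon/2.$$

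*Case 3: $r_v=0$ and $b=0$.* Draw $\beta$ and $r$ uniformly, and let $x=x(M,\beta)$. Let $\mathcal E$ be the event that $\beta_\tau=0$ and $r_v=0$, which has probability $1/4$. The last term of (10) is the conditional expectation of $\sum_j\Lambda_jf_j(x)\theta_j(w)^+$ given $\mathcal E$.

On $\mathcal E$, user $i$ is served alone and $\mathcal C(M_0,r)=\mathcal C(M,r)$. The latter subcube is determined by $r$ and the pairs of $x$. For any user $\iota\in I$ served alone in $x$ and any free coordinate $u$ of this subcube, let

$$Y(x,r,\iota,u)=\sum_j\Lambda_jf_j(x)\theta_j(u)^2,$$

where $\Lambda_j$ and $\theta_j$ are computed from $\lambda_j(\iota,r,\cdot)$ on $\mathcal C(M,r)$. There we have $\sum_j\lambda_j(\iota,r,s)f_j(x)=\varepsilon$, so Proposition 5 gives $\sum_uY(x,r,\iota,u)\le\ell$.

Given $x$ and $r$, the pair $(v,w)$ of $\tau$ is uniform among the $|M|$ pairs of $x$. Given also that it is a particular pair on a route of type (b), user $i$ is uniform among the users of $I$ served alone. This is because $x$ does not record which of those users $M$ attaches to such pairs. Therefore

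$$\mathbb E[\mathbf 1_{\mathcal E}\,Y(x,r,i,w)]\le\ell/|M|,\qquad\text{so}\qquad\mathbb E[Y(x,r,i,w)\mid\mathcal E]\le4\ell/\nu.$$

On $\mathcal E$ we also have $\sum_j\Lambda_jf_j(x)=\varepsilon\le1$. By the Cauchy–Schwarz inequality, the last term of (10) is at most $2\sqrt{\ell/\nu}\le\gamma/8$.

Together, the three cases give

$$2\,\mathbb E\,H[\tau,\tau]\ge\frac12-\frac\gamma8-\frac\varepsilon2-\frac\gamma8=\frac\gamma4.$$

Each of the $\nu^3$ triples is an index of $H$ with probability $\rho$. Hence

$$\mathbb E\operatorname{tr}H\ge\rho\nu^3\gamma/8. \tag{11}$$

*Step 4. The Frobenius norm.*

Fix a column $\tau=(i',v',w')$, so that $w'\in W^*$. The functions $r\mapsto1-2r_v$ are orthonormal. By Bessel's inequality, the squared norm of the column is at most $\sum_{i\in I_0}\mathbb E_r\|\Delta_{i,r,\tau}\|_2^2$. By (9),

$$\|\Delta_{i,r,\tau}\|_2^2\le\frac54\Big(\sum_{j:\,\varphi_j\ne0}\Lambda_j\,|f_j^1(\tau)-f_j^0(\tau)|\Big)^2. \tag{12}$$

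If $i=i'$, then (8) gives $\sum_j(p_j^1+p_j^0)=2\varepsilon+\frac12\le\frac52$. The right-hand side of (12) is then less than 8.

Suppose now that $i\ne i'$, so that $i$ is one of the $\nu-1$ users of $I$ not covered by $M$. Let $\bar\Lambda_j$ be the average of $\lambda_j(i,r,s)$ over $\mathcal C(M,r)$. It equals $\Lambda_j$ if $r_{v'}=0$, and $\Lambda_j(1+\theta_j(w'))$ if $r_{v'}=1$. By (9), we have $\Lambda_j\le2\bar\Lambda_j$ whenever $\varphi_j\ne0$. Thus

$$\|\Delta_{i,r,\tau}\|_2^2\le5\,\Gamma_\tau^2,\qquad\text{where }\Gamma_\tau=\sum_j\bar\Lambda_j\,|f_j^1(\tau)-f_j^0(\tau)|.$$

The number $\Gamma_\tau$ does not depend on $W^*$. The coefficients $\bar\Lambda_j$ depend on $(M,i,r)$, but not on which member of $M$ is $\tau$.

Fix $(M,i,r)$ and apply Proposition 5 to the bits $\beta$, with $a_j(\beta)=\bar\Lambda_jf_j(x(M,\beta))$. These functions sum to $\varepsilon$ by (4) and (5). Denote the resulting quantities by $\bar p_j$ and $\bar\theta_j$. Then $\Gamma_\tau=2\sum_j\bar p_j|\bar\theta_j(\tau)|$ and $\sum_j\bar p_j\le1$, so

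$$\sum_{\tau\in M}\Gamma_\tau^2\le4\sum_j\bar p_j\sum_{\tau\in M}\bar\theta_j(\tau)^2\le4\ell.$$

Now take $\tau$ uniform and condition on $w'\in W^*$, as in Step 3. Given $M$, the triple $\tau$ is uniform in $M$. The expected squared norm of its column is therefore at most

$$8+(\nu-1)\cdot5\cdot\frac{4\ell}{|M|}\le8+20\ell\le24\ell.$$

It follows that

$$\mathbb E\|H\|_F^2\le24\,\ell\rho\nu^3. \tag{13}$$

*Step 5. The rank.*

The absolute value of the trace of a square matrix is at most the sum of its singular values. Hence $(\operatorname{tr}H)^2\le(d+1)\|H\|_F^2$. Taking expectations and using Jensen's inequality, (11) and (13), we obtain

$$d+1\ge\frac{(\rho\nu^3\gamma/8)^2}{24\,\ell\rho\nu^3}=\frac{\rho\gamma^2\nu^3}{1536\,\ell}=\frac{\gamma^3\nu^3}{49152\,\ell^2}.$$

This is (7). □
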